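# The Price of Post-Application Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust fuzzy extractor derives a key from a noisy secret with the help of one public message, and detects tampering with that message. It is *post-application* robust if tampering is detected even when the adversary has seen the key, and *pre-application* robust if detection is guaranteed only while the key is hidden. We show that, against unbounded classical adversaries, the stronger notion costs only a logarithmic number of key bits, for every metric and every class of sources.

Suppose a scheme has pre-application robustness $\delta$, a key that is $\delta$-close to uniform, and a message of $p\ge\log(1/\delta)$ bits. We give it post-application robustness $O(\delta)$ while shortening the key by $2\log(1/\delta)+\log p+O(1)$ bits. A polynomial-time version loses $3\log p$ more. For perfectly correct schemes, an artificial class of sources shows that the first bound is optimal up to an additive constant.

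The transformation also applies to interactive protocols and adds no round. For Hamming errors it at least doubles the key length of Kanukurthi and Reyzin, up to logarithmic terms. It also gives two-round privacy amplification with post-application robustness and the same asymptotic parameters as Li's pre-application protocol.

## 1 Introduction

Suppose that Dana protects her files with a key derived from her fingerprint. At enrollment, a procedure $\mathsf{Gen}$ turns a reading $w$ into a key and a public helper string $P$, which she leaves on a server. Later, a procedure $\mathsf{Rep}$ recovers the key from $P$ and a new reading $w'$. Such a pair of procedures is a fuzzy extractor [DORS08]. Dana does not trust the server, so she also wants $\mathsf{Rep}$ to reject any altered helper string.

By the time Dana asks for $P$ again, she has used the key, and the server may have learned something about it. The key is a function of the same secret that authenticates $P$. It may therefore tell the server which alteration will be accepted, even if no alteration was likely to succeed beforehand. Dana needs post-application robustness.

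How many key bits must she give up for it? An $\ell$-bit key reveals up to $\ell$ bits about $w$, which suggests a cost proportional to $\ell$. The known one-message constructions do pay such a cost. We show that it can always be avoided.

**Prior Work.** Let the secret have length $n$ and min-entropy $m$, and ignore noise and logarithmic terms for now. Dodis, Katz, Reyzin and Smith [DKRS06] extract $2m-n$ bits with pre-application robustness, and a third of that with post-application robustness. Kanukurthi and Reyzin [KR08] show that, for one representation of the underlying field, the revealed key really does enable an attack on that scheme. They give a different scheme that raises the fraction to one half. The joint journal version [DKKRS12] retains this factor of two. One message cannot suffice when $m\le n/2$ [DW09]. These limitations disappear if the parties have a trusted public random string [CDFPW08], which we do not assume.

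The distinction also matters for interactive privacy amplification. Li [Li23], using the protocol of Dodis and Wichs [DW09], achieves pre-application security $2^{-\kappa}$ in two rounds with entropy loss $O(\kappa+\log\log n)$. Aggarwal et al. [ADJMR14] obtain post-application robustness with asymptotically optimal entropy loss, under conditions on $m$, by using three rounds. We know of no earlier general transformation that preserves both the number of rounds and almost all of the key.

**Our Results.** In Section 3 we transform any pre-application robust fuzzy extractor into a post-application robust one, using it as a black box. If the original has robustness $\delta$ and its key is $\varepsilon$-close to uniform, the new robustness is $6\delta+2\varepsilon$ (Theorem 1). For helper strings of $p\ge\log(1/\delta)$ bits, the costs are as follows. None depends on the length of the secret or of the key.

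| Version | Key bits lost | Helper bits added |
|---|---|---|
| (a) nonexplicit | $2\log\frac1\delta+\log p+O(1)$ | $O(p)$ |
| (b) polynomial time | $2\log\frac1\delta+4\log p+O(1)$ | $O(p^2)$ |
| (c) polynomial time | $O(\log\frac p\delta)$ | $O(p)$ |

Thus the results of [KR08] can be improved as far as pre-application robustness allows, up to logarithmic terms. Section 4.1 works this out for the Hamming metric.

Section 4.2 proves that the loss in (a) is optimal up to an additive constant, when robustness may degrade by a constant factor and the key is not very short (Theorem 2). The bound holds for all perfectly correct schemes, black-box or not, for a class of sources built for the purpose. For a particular metric the price may be lower.

Section 5 extends the transformation to interactive protocols without adding a round (Theorem 3). As a consequence, Li's two-round parameters are achievable with post-application robustness.

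## 2 Preliminaries

**Notation.** Logarithms are binary, $\mathbf{SD}$ is statistical distance, $U_\ell$ is uniform on $\{0,1\}^\ell$, and $y_+=\max(y,0)$. Expectations over strings are uniform unless stated otherwise. A *test* is a function $T$ from a finite set to $[0,1]$, and $\overline T$ is its average. Adversaries are classical and unbounded, so we may take them to be deterministic.

If $X$ is a sum of independent indicators and $\mathbf E X\le\mu$, then $\mathbf E\,2^X\le e^\mu\le 2^{2\mu}$. Hence
$$\Pr[X\ge2\mu+y]\le2^{-y}.\tag{1}$$

**Expanders and Extractors.** We use two known constructions.

**Lemma 1** ([GG81]). *For every even $\ell$ and every positive integer $h$ there are permutations $\pi_z$ of $\{0,1\}^\ell$, indexed by $z\in\{0,1\}^{18h}$ and computable and invertible in polynomial time, such that every test $f$ satisfies*
$$\mathbf E_R\left|\mathbf E_z f(\pi_z(R))-\overline f\right|\le2^{-h}.$$

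Indeed, the Margulis–Gabber–Galil graph on $(\mathbb Z/2^{\ell/2}\mathbb Z)^2$ is given by eight affine permutations. Its nontrivial normalized eigenvalues have absolute value at most $5\sqrt2/8$ [HLW06, Theorem 8.2]. Let $z$ describe a walk of $6h$ steps, and use $(5\sqrt2/8)^6<1/2$ and Cauchy–Schwarz.

**Lemma 2** ([GUV09]). *There is a constant $C_0$ such that, whenever $r\ge C_0\log(r/\delta)$, there is a polynomial-time strong extractor for $r$-bit sources of min-entropy $r/2$, with error $\delta$, output length $\lfloor r/4\rfloor$, and seed length $O(\log(r/\delta))$.*

**Robust Fuzzy Extractors.** A *source* is a triple $(W,W',E)$ of finite random variables, held by Alice, Bob and the adversary respectively. We work with an arbitrary class $\mathcal W$ of sources. In [KR08], the class consists of the sources in which $W$ has min-entropy at least $m$ and lies within distance $t$ of $W'$.

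**Definition 1.** A *fuzzy extractor for $\mathcal W$* with key length $\ell$ and error $\varepsilon$ is a pair $(\mathsf{Gen},\mathsf{Rep})$ such that, for every source in $\mathcal W$ and $(R,P)\leftarrow\mathsf{Gen}(W)$:

1. $\mathsf{Rep}(W',P)=R$ with probability 1;
2. $\mathbf{SD}((R,P,E),\,U_\ell\times(P,E))\le\varepsilon$.

It has *$p$-bit helper strings* if $\mathsf{Rep}$ outputs $\bot$ on every helper string outside $\{0,1\}^p$. ◇

**Definition 2.** The extractor has *pre-application robustness* $\delta$ if, for every source in $\mathcal W$, an adversary given $(P,E)$ finds $P'\ne P$ with $\mathsf{Rep}(W',P')\ne\bot$ with probability at most $\delta$. It has *post-application robustness* $\delta$ if the same holds for adversaries given $(R,P,E)$. ◇

Efficiency is not part of these definitions, and we say when it holds.

## 3 The Transformation

**Starting point: forgeries as tests.** Let $K$ be the key of a pre-application robust scheme. Each of the $2^p$ possible forgeries defines a test on $K$, namely the probability that Bob accepts the forgery given $K$. Robustness says that these tests have small averages. Revealing $K$ is dangerous because the adversary can then choose a test that is large at $K$.

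Suppose we output a hash of $K$ that leaves $2^u$ candidates for it. If the candidates are a fair sample for all $2^p$ tests at once, the hash does not help the adversary choose. A random sample of size about $p/\delta$ is fair enough, so $u$ can be about $\log(p/\delta)$. The hash needs a fresh seed, because the source may be tailored to any fixed function. The seed must in turn be authenticated, and we use the same $u$ hidden bits for this purpose.

Several ingredients have a history. The connection between samplers and extractors is due to Zuckerman [Zuc97]. Extracting from a long public string with a short secret seed is the method of bounded-storage cryptography [Lu04, Vad04, Dzi06]; here the length of the forgery plays the role of the storage bound. Our use of an expander follows [GW97]. Limited independence was used to preserve small success probabilities in [DPW14], and authentication by hashing goes back to [WC81].

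**Masks.** Fix positive integers $p$ and $\kappa$, and put
$$\delta=2^{-\kappa},\qquad h=p+\kappa+2,\qquad d=18h.$$

**Definition 3.** A *mask* is a function $F=(F_1,F_2):\{0,1\}^r\times\{0,1\}^u\to\{0,1\}^v\times\{0,1\}^d$, with $v\ge\kappa$, that has two properties.

- **(M1)** For all $j\ne j'$ and all $\Delta$, $\ \Pr_a[F_1(j,a)\oplus F_1(j',a)=\Delta]\le\delta$.
- **(M2)** For every test $T$ on $\{0,1\}^{u+v+d}$, $\ \mathbf E_j\big(\mathbf E_aT(a,F(j,a))-2\overline T-2\delta\big)_+\le2^{-h}$. ◇

**Lemma 3.** *Masks exist with each of the following parameters. In (b) and (c) they are computable in polynomial time.*

- *(a) $u+v=2\kappa+\lceil\log h\rceil+9$ and $r=O(h)$.*
- *(b) $u+v=2\kappa+4\log h+O(1)$ and $r=O(h^2)$.*
- *(c) $u+v=O(\kappa+\log h)$ and $r=O(h)$.*

We prove this in Section 3.1.

**Construction.** Let $(\mathsf{Gen}_0,\mathsf{Rep}_0)$ have key length $\ell_0\ge u+v+2$. After discarding one key bit if necessary, assume that $\ell=\ell_0-u-v$ is even. Parse a key as $K=(a,b,c)$, with parts of lengths $u,v,\ell$, and define
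$$\Phi_j(a,b,c)=\Big(b\oplus F_1(j,a),\ \pi^{-1}_{F_2(j,a)}(c)\Big).$$

> $\mathsf{Gen}(w)$:
> 1. Run $(K,P_0)\leftarrow\mathsf{Gen}_0(w)$ and choose a uniform $j\in\{0,1\}^r$.
> 2. Compute $(\sigma,R)=\Phi_j(K)$. Output the key $R$ and $P=(P_0,j,\sigma)$.
>
> $\mathsf{Rep}(w',(P_0',j',\sigma'))$:
> 1. Run $K'\leftarrow\mathsf{Rep}_0(w',P_0')$. If $K'=\bot$, output $\bot$.
> 2. Compute $(\sigma^*,R')=\Phi_{j'}(K')$. Output $R'$ if $\sigma^*=\sigma'$, and $\bot$ otherwise.

Write $x=(j,\sigma,R)$ for the new information that a post-application adversary sees. The keys consistent with $x$ are
$$K_x(a)=\big(a,\ \sigma\oplus F_1(j,a),\ \pi_{F_2(j,a)}(R)\big),\qquad a\in\{0,1\}^u.$$
Thus $(j,K)\mapsto(x,a)$ is a bijection. For a test $T$ on keys, let $T[x]=\mathbf E_aT(K_x(a))$. The next lemma says that the candidates are a fair sample.

**Lemma 4.** *Every test $T$ on $\{0,1\}^{\ell_0}$ satisfies $\mathbf E_x\big(T[x]-2\overline T-2\delta\big)_+\le\delta2^{-p}$.*

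*Proof.* Let $f(c)=\mathbf E_{a,b}T(a,b,c)$. For fixed $(\sigma,R)$, the test $(a,y,z)\mapsto T(a,\sigma\oplus y,\pi_z(R))$ has average $\mu_R=\mathbf E_zf(\pi_z(R))$. By (M2),
$$\mathbf E_j(T[x]-2\mu_R-2\delta)_+\le2^{-h}.$$
By Lemma 1, $\mathbf E_R|\mu_R-\overline T|\le2^{-h}$. The quantity in the lemma is therefore at most $3\cdot2^{-h}\le\delta2^{-p}$. ∎

**Theorem 1.** *Let $(\mathsf{Gen}_0,\mathsf{Rep}_0)$ be a fuzzy extractor for $\mathcal W$ with key length $\ell_0\ge u+v+2$, error $\varepsilon$, $p$-bit helper strings, and pre-application robustness $\delta$. Then $(\mathsf{Gen},\mathsf{Rep})$ is a fuzzy extractor for $\mathcal W$ with key length at least $\ell_0-u-v-1$, error $2\varepsilon$, and post-application robustness $6\delta+2\varepsilon$. Its helper strings have $p+r+v$ bits. It is efficient if the original scheme and the mask are.*

*Proof.* Correctness is immediate. Fix a source and let $Z=(P_0,E)$.

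**Extraction.** Replacing $K$ by an independent uniform string changes the law of $(K,Z,j)$ by at most $\varepsilon$. After the replacement, $(x,a)$ is uniform and independent of $Z$. So $(R,P,E)$ is $\varepsilon$-close to a distribution whose first component is uniform and independent of the rest. The rest is $\varepsilon$-close to $(P,E)$, which gives error $2\varepsilon$.

**Post-Application Robustness.** The adversary computes $(P_0',j',\sigma')$ from $(Z,x)$. There are two ways to win.

Suppose first that $P_0'=P_0$. Then Bob recovers $K$, so winning requires $j'\ne j$ and
$$F_1(j,a)\oplus F_1(j',a)=\sigma\oplus\sigma'.$$
This event depends only on $(K,Z,j)$. After the replacement above, $a$ is independent of the adversary's input, and (M1) applies. This case contributes at most $\varepsilon+\delta$.

Now suppose that $P_0'\ne P_0$. Winning requires that $\mathsf{Rep}_0$ accept $P_0'$. For a value $\zeta$ of $Z$ and for $q\in\{0,1\}^p$, define
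$$f_{\zeta,q}(K)=\Pr[q\ne P_0\text{ and }\mathsf{Rep}_0(W',q)\ne\bot\mid Z=\zeta,\,K],$$
$$T_{\zeta,q}(K)=\min\big(1,\,2^{\ell_0}\Pr[K\mid\zeta]\big)\,f_{\zeta,q}(K),$$
with value 0 when the conditioning is impossible. Let $\delta_\zeta=\max_q\overline{T}_{\zeta,q}$. The average $\overline T_{\zeta,q}$ is at most the success probability of the forgery $q$ given $Z=\zeta$. Pre-application robustness therefore gives $\mathbf E_{\zeta\leftarrow Z}\,\delta_\zeta\le\delta$.

Let $q(\zeta,x)$ be the adversary's choice of $P_0'$. The probability of this case is at most
$$\mathbf E_{\zeta\leftarrow Z}\,\mathbf E_j\sum_K\Pr[K\mid\zeta]\;f_{\zeta,\,q(\zeta,j,\Phi_j(K))}(K).$$
Capping each $\Pr[K\mid\zeta]$ at $2^{-\ell_0}$ removes total probability at most $\varepsilon$. Changing variables from $(j,K)$ to $(x,a)$ then bounds the expression by
$$\varepsilon+\mathbf E_{\zeta\leftarrow Z}\,\mathbf E_x\,T_{\zeta,q(\zeta,x)}[x].$$
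Whatever the adversary chooses,
$$T_{\zeta,q(\zeta,x)}[x]\le2\delta_\zeta+2\delta+\sum_{q\in\{0,1\}^p}\big(T_{\zeta,q}[x]-2\overline T_{\zeta,q}-2\delta\big)_+.$$
By Lemma 4, the sum has expectation at most $\delta$ over $x$. This case contributes at most $\varepsilon+5\delta$, and the two cases together give $6\delta+2\varepsilon$. ∎

### 3.1 Constructing the Masks

We now prove the three parts of Lemma 3.

**(a) A random function.** Put
$$u=\kappa+\lceil\log h\rceil+7,\qquad v=\kappa+2,\qquad r=u+v+d+h+2.$$
Then $\delta2^u\ge128h$, $v\le h$ and $r\le24h$. Choose $F$ uniformly at random.

For fixed $(j,j',\Delta)$, the number of $a$ satisfying the equation in (M1) is binomial with mean $\delta2^u/4$. By (1), it reaches $\delta2^u$ with probability at most $2^{-64h}$. There are at most $2^{49h}$ triples, so (M1) fails with probability less than $1/2$.

The left side of (M2) is convex in $T$, so it suffices to treat Boolean tests. Fix one, and call $j$ *bad* if $\mathbf E_aT(a,F(j,a))>2\overline T+2\delta$. By (1), each $j$ is bad with probability at most $2^{-2\delta2^u}\le2^{-h-2}$, independently of the others. By (1) again, the probability that at least $2^{r-h}$ strings are bad is at most $2^{-2N}$, where $N=2^{r-h-2}=2^{u+v+d}$. If fewer are bad, (M2) holds for $T$. There are $2^N$ Boolean tests, so (M2) also fails with probability less than $1/2$.

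**(b) Polynomials.** Put $u=v=\kappa+\lceil\log(19h^2)\rceil$ and work in $\mathbb F_{2^u}$. Let $e=\lceil d/u\rceil$ and $L=h(e+1)\le19h^2$. The seed is a vector $(j_1,\dots,j_L)$ of field elements, so $r=Lu=O(h^2)$. Set
$$F_1(j,a)=\sum_{i=1}^Lj_ia^i.$$
Use $j_{h+1},\dots,j_L$ as the coefficients of $e$ polynomials of degree less than $h$. Let $F_2(j,a)$ be the first $d$ bits of their concatenated values at $a$.

A nonconstant polynomial of degree at most $L$ has at most $L\le\delta2^u$ roots. This proves (M1).

The values $F(j,a)$ for $a\ne0$ are uniform and $h$-wise independent. Indeed, this holds for $F_2$, and for every fixing of $j_{h+1},\dots,j_L$ it holds for $F_1$.

Suppose $Y=\sum_aY_a$ is a sum of independent $[0,1]$ variables with $\mathbf EY=\mu$. For $y\ge0$ and $i\ge1$, independence gives
$$\mathbf E[Y_a(Y+y)^{i-1}]\le\mathbf E[Y_a]\;\mathbf E(Y-Y_a+1+y)^{i-1}.$$
Hence $\mathbf E(Y+y)^i\le(\mu+y)\,\mathbf E(Y+y+1)^{i-1}$, and by induction $\mathbf E(Y+1)^h\le(\mu+h)^h$. This moment is the same under $h$-wise independence.

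Apply the bound to $Y=\sum_{a\ne0}T(a,F(j,a))$, whose mean is at most $2^u\overline T$. By Markov's inequality, except with probability $2^{-h}$,
$$\sum_aT(a,F(j,a))\le Y+1\le2(2^u\overline T+h)\le2^u(2\overline T+2\delta).$$
This proves (M2).

**(c) An extractor.** Put $r=Ch$ and $v=\kappa+\lceil\log r\rceil$. For a large enough constant $C$, Lemma 2 applies and $\lfloor r/4\rfloor\ge v+d$. Let $\mathsf{Ext}$ be its extractor, truncated to $v+d$ output bits. Write $a=(a_1,a_2)$, where $a_1$ is an extractor seed and $a_2\in\mathbb F_{2^v}$. Split $j$ into field elements $j_1,j_2,\dots$, padding the last, and set
$$F(j,a)=\mathsf{Ext}(j;a_1)\oplus\Big(\sum_{i\ge1}j_ia_2^i,\ 0^d\Big).$$
Property (M1) holds for each fixed $a_1$ by counting roots.

For (M2), fix $a_2$ and let $\mu(a_2)$ be the average of $T$ with this coordinate fixed. For each $\Delta\in\{0,1\}^v$, fewer than $2^{r/2}$ strings $j$ satisfy
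$$\mathbf E_{a_1}T\big(a_1,a_2,\mathsf{Ext}(j;a_1)\oplus(\Delta,0^d)\big)>\mu(a_2)+\delta.$$
Otherwise the uniform distribution on those strings would contradict Lemma 2. A union bound over $\Delta$ gives
$$\mathbf E_j\big(\mathbf E_{a_1}T(a,F(j,a))-\mu(a_2)-\delta\big)_+\le2^{v-r/2}\le2^{-h}.$$
Averaging over $a_2$ and using convexity proves (M2). ∎

## 4 Comparison with the Construction of [KR08]

### 4.1 Hamming Errors

Let $W$ be an $n$-bit string of min-entropy $m$, and let $W'$ differ from it in at most $t$ positions, which may depend on $W$. Suppose we have an efficiently decodable linear code of length $n$ and redundancy $k$ that corrects $t$ errors. Let $B$ be the volume of a Hamming ball of radius $t$. With error and post-application robustness $\delta$, the key in [KR08] has length
$$m-n/2-k-\log B-O(\log(n/\delta)).$$

For the same sources, [DKRS06, DKKRS12] give an efficient scheme with error and pre-application robustness $\delta$, helper strings of $O(n)$ bits, and key length $2m-n-k-2\log B-O(\log(n/\delta))$. We apply Theorem 1 with mask (c) and rescale $\delta$ by a constant.

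**Corollary 1.** *Given such a code, these sources have an efficient fuzzy extractor with error and post-application robustness $\delta$, helper strings of $O(n)$ bits, and key length*
$$2m-n-k-2\log B-O(\log(n/\delta)),$$
*whenever this is positive.*

Apart from the logarithmic terms, this is twice the length in [KR08], plus $k$. The entropy needed for a nonempty key also falls by $k/2$. For short secrets, the smaller logarithmic terms of [KR08] may still make that scheme preferable.

### 4.2 Why No General Transformation Can Keep More Bits

With mask (a), we spend about $\log(1/\delta)$ bits on the tag and leave about $\log(p/\delta)$ bits hidden. We now show that both expenses can be forced.

Let Alice hold a pair $(i,K)\in\{0,1\}^p\times\{0,1\}^{\ell_0}$. Let Bob hold a table indexed by $\{0,1\}^p$, whose entries are $\ell_0$-bit strings or $\bot$, and whose $i$th entry is $K$. In the *lookup scheme*, Alice sends $i$ and outputs $K$, and Bob outputs the entry at the index he receives. Let $\mathcal W^*$ be the class of all such sources on which the lookup scheme has error 0 and pre-application robustness $\delta$.

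Bob's input is exponentially long. It models black-box access to $\mathsf{Rep}_0(w',\cdot)$, but the theorem places no restriction on how a scheme uses it.

**Theorem 2.** *Let $\delta\le\delta'\le1/8$ be powers of two, $p\ge\log(1/\delta)+3$, and $\ell_0\ge\log(p/\delta)$. Every fuzzy extractor for $\mathcal W^*$ with error at most $1/8$ and post-application robustness $\delta'$, whatever its helper length and running time, has key length*
$$\ell\le\max\Big\{\log\tfrac1\delta+2,\ \ \ell_0-2\log\tfrac1{\delta'}-\log p+\log\log\tfrac{8\delta'}\delta+7\Big\}.$$

*Proof.* We first observe that correctness is required for every pair $(i,K)$ and every table with $K$ at index $i$. To see this, give Alice the index $i$ and a uniform key. Give Bob the specified table when that key equals $K$, and otherwise a table containing only Alice's entry. This source is in $\mathcal W^*$, because $2^{-\ell_0}\le\delta$.

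**The Sources.** From now on Alice holds $(0,K)$ with $K$ uniform, and $E$ is empty. For each index $q\ne0$, choose a set $S_q\subseteq\{0,1\}^{\ell_0}$ of density at most $\delta$. Let Bob's $q$th entry be $0^{\ell_0}$ if $K\in S_q$, and $\bot$ otherwise. Every choice of sets gives a source in $\mathcal W^*$. The joint law of $K$ and $(R,P)\leftarrow\mathsf{Gen}(0,K)$ does not depend on the choice.

For each $q\ne0$, fix a possible output $(R_q,P_q)$ of $\mathsf{Gen}(q,0^{\ell_0})$. By correctness, Bob accepts $P_q$ whenever $K\in S_q$. Call a helper string *ordinary* if it differs from every $P_q$. When $P$ is ordinary, the adversary wins by naming any set $S_q$ that contains $K$. When $P=P_q$, we must have $R=R_q$, by correctness on a table containing both entries.

Let $G_{P,R}$ be the set of $K$ for which $(R,P)$ is a possible output of $\mathsf{Gen}(0,K)$. We call it a *class*. By correctness, the classes of a fixed $P$ are disjoint. Let $G_P$ be their union, and let $\rho_P$ be its density. Call $P$ *heavy* if $\rho_P>2\delta'$.

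**Heavy Helper Strings.** An adversary who always sends a fixed string $P^*$ wins with probability at least $\rho_{P^*}-\Pr[P=P^*]$. So every heavy $P^*$ has $\Pr[P=P^*]\ge\rho_{P^*}/2$. It follows that the densities of the heavy strings sum to at most 2, and that there are at most $1/\delta'$ of them.

For each heavy $P$, greedily pack its classes of density at most $\delta/2$ into sets of density at most $\delta$. This takes at most $2\rho_P/\delta+1$ sets. The total number is at most $4/\delta+1/\delta'\le5/\delta<2^p$, so we can use these sets as the $S_q$. The adversary knows the class of $K$ from $(P,R)$. Therefore
$$\Pr[P\text{ is ordinary and heavy, and }G_{P,R}\text{ has density}\le\delta/2]\le\delta'\le\tfrac18.\tag{2}$$

**Small Classes.** Put $M=1/\delta$ and $D=8\delta'/\delta$, so that $8\le D\le M$. Let $g$ be the largest power of two with $g\log D<p$. Then $1\le g\le p$ and $g\ge p/(2\log D)$. Put
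$$s=\frac{gM}{2D}=\frac g{16\delta'}.$$

Partition $\{0,1\}^{\ell_0}$ uniformly at random into $gM$ cells of equal size, arranged in $g$ rows and $M$ columns. Form a set $S_q$ for each way of choosing one of the first $D$ cells in every row. Each set has density $\delta$, and there are $D^g<2^p$ of them. Given $(P,R)$, the adversary chooses in each row a cell among the first $D$ that meets $G_{P,R}$, if there is one.

Fix an outcome $(K,P,R)$ with $P$ ordinary and $|G_{P,R}|\le s$. Over the random partition, $K$ lies in the first $D$ columns with probability $D/M$. Given its cell, each other member of the class lies in the first $D$ cells of the same row with probability at most $D/(gM)$. With probability at least $1/2$ none does, and then the adversary wins.

She thus wins on this outcome with probability at least $D/(2M)=4\delta'$. Robustness holds for every partition, so
$$\Pr[P\text{ is ordinary and }|G_{P,R}|\le s]\le\tfrac14.\tag{3}$$

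**Counting Keys.** With probability at least $5/8$, neither the event in (2) nor the event in (3) occurs. We count the values of $R$ that are then possible for a given $P$.

- If $P$ is not ordinary, there is at most one.
- If $P$ is ordinary and heavy, the class has density above $\delta/2$, so there are at most $2/\delta$.
- Otherwise the class has more than $s$ elements, so there are at most $2\delta'2^{\ell_0}/s$.

Let $\Lambda$ be the largest of these three bounds. An independent uniform key falls among these values with probability at most $\Lambda2^{-\ell}$. Since the error is at most $1/8$, we get $\Lambda2^{-\ell}\ge1/2$. Hence
$$2^\ell\le\max\{4/\delta,\ 64\,\delta'^2\,2^{\ell_0}/g\}.$$
Substituting $g\ge p/(2\log D)$ completes the proof. ∎

The two theorems match. Take $\delta=2^{-\kappa}\le1/64$, $p\ge\kappa+3$ and $\ell_0\ge3\kappa+\log p+13$. Let $\ell^*$ be the greatest key length for $\mathcal W^*$ with error at most $1/8$ and post-application robustness $8\delta$. Theorem 1 with mask (a), applied to the lookup scheme, and Theorem 2 give
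$$-12\ \le\ \ell^*-\big(\ell_0-2\log\tfrac1\delta-\log p\big)\ \le\ 16.$$

## 5 Allowing Interaction

Now let Alice and Bob exchange a fixed number of alternating messages of fixed lengths. Each message counts as a round. Name the parties so that Alice sends the last message. She outputs her key $K_A$ as she sends it, and Bob outputs $K_B$ on receiving it. A party that rejects outputs $\bot$ and sends nothing more.

The adversary, Eve, receives $E$, chooses all incoming messages, and interleaves the two sessions as she likes. Her view determines whether Alice has accepted. It need not determine Bob's final verdict. We use the definition of [DLWZ14]. To *purify* an output is to replace it by a fresh uniform key, unless it is $\bot$.

**Definition 4.** A protocol for $\mathcal W$ has error $\varepsilon$ and pre-application robustness $\delta$ if, for every source in $\mathcal W$:

1. with a passive Eve, $K_A=K_B\ne\bot$;
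2. for every Eve, purifying either output changes its joint law with her view by at most $\varepsilon$;
3. for every Eve, the parties accept different keys with probability at most $\delta$.

Robustness is *post-application* if condition 3 also holds when Eve receives each key as soon as it is output. ◇

**Construction.** Run the original protocol. Alice computes $(\sigma,R)=\Phi_j(K_A)$ for a fresh $j$, appends $(j,\sigma)$ to her last message, and outputs $R$. Bob checks the tag and derives his key from $K_B$ as in Section 3.

There is a new difficulty. Eve may finish her session with Alice first, learn $R$, and only then conduct most of her session with Bob. His replies may depend on the secret. We handle this by attaching a test to each complete transcript.

**Theorem 3.** *Suppose a protocol for $\mathcal W$ has key length $\ell_0\ge u+v+2$, error $\varepsilon$ and pre-application robustness $\delta$, and that Bob receives $p$ bits in total. Put $\eta=7\varepsilon+11\delta$. The new protocol has the same number of rounds, $r+v$ more bits of communication, key length at least $\ell_0-u-v-1$, error $2\eta$, and post-application robustness $\eta$.*

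*Proof.* Correctness is immediate. Fix a source and a deterministic Eve. We may assume that she sends well-formed messages and runs each session until its party stops. Indeed, an abandoned session can be completed arbitrarily at the end and its output ignored. We change the experiment in steps, bounding the statistical distance at each step.

**Early Acceptance.** Say that Bob finishes *early* if he receives his last message at a time when Alice has not accepted. Until that time Eve has seen only messages of the original protocol, so she is attacking that protocol. Her pair $(j',\sigma')$ is a function of her view. If $K_B$ were purified, the tag would pass with probability $2^{-v}\le\delta$.

At a cost of $\varepsilon+\delta$, we may therefore make the new Bob reject whenever he finishes early. Call the result the *real* experiment.

**Transcripts.** Let $\theta$ record $E$, the ordered messages of the original protocol in both sessions, and a bit $\beta$ saying whether $K_B\ne\bot$. For a transcript in which Alice accepts, define two objects.

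- $X_\theta$ is the set of $x=(j,\sigma,R)$ such that Eve, handed $x$ when Alice accepts, makes the moves recorded in $\theta$.
- $\omega(\theta,K,K')$ is the probability, over the source and the parties' coins, that $E$ is as recorded and that the original parties, fed the incoming messages of $\theta$, behave as recorded and output $K$ and $K'$.

Let $\omega(\theta)=\sum_{K,K'}\omega(\theta,K,K')$. Let $\Theta$ be the set of these transcripts with $\omega(\theta)>0$ and $X_\theta\ne\emptyset$. Then
$$\sum_{\theta\in\Theta}\omega(\theta)\le2^p.\tag{4}$$
To see this, fix $q\in\{0,1\}^p$. Consider the strategy that follows Eve until Alice accepts and then takes Bob's remaining incoming messages from $q$. The transcripts consistent with this strategy have total weight at most 1. Every $\theta\in\Theta$ is consistent with some $q$.

Call $(x,\theta,K)$ *consistent* if $x\in X_\theta$ and $\Phi_j(K)=(\sigma,R)$. In the real experiment, the outcome $(x,\theta,K,K')$ has probability $2^{-r}\omega(\theta,K,K')$ if the triple is consistent, and 0 otherwise.

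**A Simulated Attack.** Run Eve against the original protocol, handing her an independent uniform $x$ when Alice accepts. If Bob finishes early, tell her that he rejected. This is a pre-application attack. It produces $\theta\in\Theta$ with probability $Q(\theta)=\omega(\theta)\Pr_x[x\in X_\theta]$. Given $\theta$, the keys have law $\omega(\theta,\cdot,\cdot)/\omega(\theta)$. We claim that in this attack
$$\sum_{\theta\in\Theta}Q(\theta)\,\mathbf{SD}\big((K_A\mid\theta),U_{\ell_0}\big)\le3\varepsilon+2\delta.\tag{5}$$

The only issue is that $\theta$ includes $\beta$. Let $V$ be $\theta$ without $\beta$. For a signed measure $\nu$ on keys and values of $V$, consider the seminorm
$$\|\nu\|=\frac12\sum_{K,V}\Big|\nu(K,V)-2^{-\ell_0}\sum_{K'}\nu(K',V)\Big|.$$
Let $\nu_i$ be the law of $(K_A,V)$ restricted to the event that Alice accepts and $\beta=i$. Let $\nu'$ be the law of $(K_B,V)$ restricted to the event that both accept.

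Condition 2 gives $\|\nu_0+\nu_1\|\le\varepsilon$. Since $V$ determines whether Alice accepts, it also gives $\|\nu'\|\le\varepsilon$. The measures $\nu_1$ and $\nu'$ have the same marginal on $V$, so condition 3 gives $\|\nu_1-\nu'\|\le\delta$. Thus $\|\nu_1\|\le\varepsilon+\delta$ and $\|\nu_0\|\le2\varepsilon+\delta$. The left side of (5) is $\|\nu_0\|+\|\nu_1\|$, which proves the claim.

**The Ideal Experiment.** Draw $(x,\theta)$ as in the simulated attack. If Alice accepts, choose a fresh uniform $a$ and reset her original key to $K=K_x(a)$. Reset Bob's to $K$ if $\beta=1$, and to $\bot$ otherwise. Compute the final outputs as in the real experiment. Each consistent triple now has probability $2^{-r-\ell_0}\omega(\theta)$. Transcripts in which Alice rejects have the same probabilities in both experiments, and both final outputs are then $\bot$.

Using probabilities in the simulated attack, define the test
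$$T_\theta(K)=\Big(1-2^{\ell_0}\Pr\big[K_A=K,\ K_B\in\{K,\bot\}\mid\theta\big]\Big)_+.$$
Its average is at most
$$\mathbf{SD}((K_A\mid\theta),U_{\ell_0})+\Pr[K_B\notin\{K_A,\bot\}\mid\theta].$$
By (5) and condition 3, $\sum_\theta Q(\theta)\overline T_\theta\le3\varepsilon+3\delta$.

For each ideal outcome in which Alice accepts, the positive part of its ideal probability minus its real probability equals its ideal probability times $T_\theta(K)$. The distance between the two experiments is therefore
$$\sum_{\theta\in\Theta}\omega(\theta)\,\mathbf E_x\big[\mathbf 1_{x\in X_\theta}\,T_\theta[x]\big].$$
By Lemma 4 and (4), this is at most
$$\sum_{\theta\in\Theta}Q(\theta)\big(2\overline T_\theta+2\delta\big)+\sum_{\theta\in\Theta}\omega(\theta)\,\delta2^{-p}\ \le\ 6\varepsilon+9\delta.$$

**Robustness and Extraction.** In the ideal experiment, $(j',\sigma')$ is determined by $(x,\theta)$, while $a$ is independent of them. By (M1), Bob accepts a pair $(j',\sigma')\ne(j,\sigma)$ with probability at most $\delta$. Make him reject every such pair. The total cost of our changes is
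$$(\varepsilon+\delta)+(6\varepsilon+9\delta)+\delta=\eta.$$
Bob now outputs Alice's key or $\bot$, which proves post-application robustness $\eta$.

For condition 2, Eve is not given $R$, so membership in $X_\theta$ does not depend on $R$. In the final experiment, $R$ is then uniform and independent of $(j,\sigma,\theta)$. That triple determines Eve's view and which parties accept. Purifying either output therefore changes nothing in the final experiment, and changes the original one by at most $2\eta$. ∎

Li [Li23, Theorem 1.13] gives an explicit two-round protocol for a shared $n$-bit secret of min-entropy $m$. For every $\kappa$ up to a fixed constant fraction of $m$, it has error and pre-application robustness $2^{-\kappa}$, entropy loss $m-\ell_0=O(\kappa+\log\log n)$, and communication $O(\kappa+\log n)$. Run it with parameter $\kappa+6$, and apply Theorem 3 with mask (c). Here $h=O(\kappa+\log n)$, so both asymptotic bounds are preserved.

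**Corollary 2.** *There is a constant $\alpha>0$ such that, for $1\le\kappa\le\alpha m$, parties sharing an $n$-bit secret of min-entropy $m$ have an explicit two-round protocol with error and post-application robustness $2^{-\kappa}$, communication $O(\kappa+\log n)$, and key length $m-O(\kappa+\log\log n)$, whenever this is positive.*
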